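# Optimal Trellis Size for Polar Decoding of Gaussian Channels With Exponentially Decaying Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural successive cancellation decoders were proposed as a way to decode polar codes at a cost independent of the channel memory. We study how far this can be guaranteed on the Gaussian channels used to test them. Consider trellises with real, time-varying weights that reproduce the likelihood of every length-$N$ input within a factor $e^{\pm\varepsilon}$. Fix the noise variance and $\lambda\in(0,1)$, and put $L=\ln(N/\varepsilon)$, where $\varepsilon\le1/2$ and $\ln(1/\varepsilon)=o(N)$. For the worst intersymbol interference channel with taps $|h_j|\le\lambda^j$, the minimum number of states is
$$\exp\Big(\big(\tfrac{\pi}{\sqrt6}+o(1)\big)\sqrt{L/\ln(1/\lambda)}\Big).$$
For first-order moving-average noise with fixed coefficient $0<|\alpha|<1$, it is $(1+o(1))L/\ln L$. For known channels and polynomially small $\varepsilon$, this gives successive cancellation decoders that use $N^{1+o(1)}$ and $O(N\log^4N)$ real operations, respectively, and compute every log-likelihood ratio within $2\varepsilon$. Under a circuit hardness hypothesis, and at much higher precision, we also show that no finite-precision decoder, neural or not, can lower the exponent $1/2$ of $L$.

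## I. Introduction

Successive cancellation (SC) decodes a polar code of length $N$ on a memoryless channel in $O(N\log N)$ operations [2]. On a channel with $r$ states, the SC trellis (SCT) decoder runs the same recursion on matrices and takes $O(r^3N\log N)$ operations [3]. An intersymbol interference (ISI) channel of memory $m$ has $r=2^m$, so this quickly becomes expensive.

Aharoni, Huleihel, Pfister and Permuter [1] replaced the elementary SC operations by neural networks. With $k$ hidden units and embedding dimension $d$, their neural SC (NSC) decoder costs $O(kdN\log N)$, an expression in which the memory does not appear. They tested it on ISI with taps $h_j=0.9^j$ and on the moving-average additive Gaussian noise (MA-AGN) channel, for which they had no optimal decoder to compare against.

Their consistency theorem, however, does not bound $k$ or $d$. It leaves open whether a prescribed accuracy can be reached at a cost independent of the memory, and how small that cost can be.

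### A. Contribution

We answer this question for trellis-based decoders when the memory decays exponentially. Discarding small taps leaves about $(N/\varepsilon)^{1/\log_2(1/\lambda)}$ states, which is $(N/\varepsilon)^{6.6}$ at $\lambda=0.9$. We reduce this to $\exp(O(\sqrt{\ln(N/\varepsilon)}))$, uniformly in the memory. We also construct channels on which the constant in the exponent is attained.

For the MA-AGN channel, we find the optimal number of states up to a factor $1+o(1)$. For the ISI family of [1], we show that the cost is not monotone in the memory: no state can be saved at short memory, while very long memory is cheap.

These lower bounds are unconditional, but they concern trellises that are accurate on every input. For arbitrary networks and the cross-entropy criterion of [1], we prove a separate conditional lower bound at very high precision.

### B. Related work

Later work extends NSC decoding to optimized inputs and deletion channels [4], again with consistency theorems that do not bound the network size. We use Ungerboeck's form of the likelihood [5] and the recursion of [3]. Autoregressive noise has an exact finite trellis [6]. Infinite impulse responses are traditionally handled by reduced-state detection [7], which does not provide our uniform guarantee.

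The closest approximation results concern matrix product representations of Gibbs states. Polynomial size was proved in [8]. Kuwahara, Alhambra and Anshu [9] obtained size $\exp(O(\sqrt L\log L))$ for quantum chains with finite-range interactions, and [10] gives quasi-polynomial bounds for power-law interactions. Our interactions are classical and of unbounded range, and our upper and lower bounds agree in the leading constant.

The operator used for the MA-AGN channel is the transfer operator for exponential interactions studied by Mayer [11]. The lower bounds borrow penalized maximization in the style of Ekeland [12], maximal-volume submatrices [13], and polynomial random self-reduction [14].

### C. Organization

Section II gives the definitions. Section III presents the decoder and the main theorem. Section IV treats the Gaussian benchmarks of [1], and Section V treats arbitrary decoders. Section VI contains the proofs, and Section VII concludes.

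## II. Notations and Preliminaries

We write $[N]=\{1,\dots,N\}$. For a finite set $S$ of positive integers, $\langle S\rangle$ is the sum of its elements and $z_S=\prod_{j\in S}z_j$. The $k$-th largest singular value of a matrix is $s_k$, and the smallest is $s_{\min}$. Entropies are in nats.

The block length $N$ is a power of two and $G_N$ is Arıkan's transform, including bit reversal. The bits $u^N$, frozen ones included, are uniform. The word $v^N=u^NG_N$ is sent as $x_t=(-1)^{v_t}$.

The parameters $\sigma>0$, $0<\lambda<1$ and $0<|\alpha|<1$ are fixed, and implicit constants may depend on them. For $0<\varepsilon\le1/2$, put
$$L=\ln(N/\varepsilon),\qquad \ell=L/\ln(1/\lambda).$$
The *standard regime* is $N\to\infty$ with $\ln(1/\varepsilon)=o(N)$. It includes constant $\varepsilon$.

### A. Linear Gaussian Channels

Let $Y=\Psi x+Z$ with $Z\sim\mathcal N(0,\Sigma)$. Put $b=\Psi^\top\Sigma^{-1}y$ and $J=-\Psi^\top\Sigma^{-1}\Psi$. Since $x_t^2=1$,
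$$W(y|x)=c(y)\,w(x)\,e^{\sum_t b_tx_t},\qquad w(x)=\exp\Big(\sum_{s<t}J_{st}x_sx_t\Big).\tag{1}$$
We call $J_{st}$ a *coupling* of *range* $t-s$.

The ISI channel is $Y_t=\sum_{j=0}^{t-1}h_jX_{t-j}+Z_t$, with i.i.d. noise of variance $\sigma^2$. Its couplings are
$$J_{st}=-\sigma^{-2}\sum_{i=0}^{N-t}h_ih_{i+t-s}.\tag{2}$$
Let $\mathcal W_\lambda$ be the class of these channels with $|h_j|\le\lambda^j$, of finite or infinite memory. In this class $|J_{st}|\le\lambda^{t-s}/(\sigma^2(1-\lambda^2))$.

The MA-AGN channel is $Y_t=X_t+Z_t+\alpha Z_{t-1}$, with $Z_0,\dots,Z_N$ i.i.d. $\mathcal N(0,\sigma^2)$. Inverting its tridiagonal covariance gives
$$J_{st}=-\frac{(-\alpha)^{t-s}}{\sigma^2(1-\alpha^2)}\cdot\frac{1-\alpha^{2s}}{1-\alpha^{2N+2}}\cdot\big(1-\alpha^{2(N+1-t)}\big).\tag{3}$$

### B. Weighted Trellises

**Definition 1.** A *trellis with $r$ states* consists of real matrices $A_t(x)$ of size $r_{t-1}\times r_t$, for $t\in[N]$ and $x\in\{\pm1\}$, where $r_0=r_N=1$ and $r_t\le r$. It computes $\tilde w(x)=A_1(x_1)\cdots A_N(x_N)$. It is *$\varepsilon$-accurate* if
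$$e^{-\varepsilon}\le\tilde w(x)/w(x)\le e^{\varepsilon}\quad\text{for all }x\in\{\pm1\}^N.$$
The least number of states of an $\varepsilon$-accurate trellis is $r_N(W,\varepsilon)$.

This definition covers quantization of the channel state. Suppose that an $r$-state channel model reproduces the posterior of every input within $e^{\pm\varepsilon}$ at even one output $y$. Dividing its branch matrices by $e^{b_tx_t}$ and rescaling gives an $\varepsilon$-accurate trellis. Our lower bounds therefore also apply to models chosen after $y$ is seen.

### C. Classical Results

We use three known facts.

- **Hardy–Ramanujan [15].** The number $q(M)$ of sets $S$ with $\langle S\rangle=M$ satisfies $\ln q(M)\sim\pi\sqrt{M/3}$.
- **V. Markov [16].** If a real polynomial of degree at most $\nu$ is bounded by one in absolute value on $[-1,1]$, then its coefficient of degree $p$ has absolute value at most $\nu^p/p!$.
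- **Beneš [17].** Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations that change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively. They can be found in time polynomial in $2^d$.

## III. Polar Decoders for Channels With Decaying Memory

This section turns a trellis into a decoder and then determines how large the trellis must be.

### A. A Common Successive Cancellation Decoder

As in [1], a decoder is specified by an embedding $E$, a check-node $F$, a bit-node $G$ and a soft decision $H$. Pad the trellis matrices with zeros to size $r\times r$. An embedding is a pair $e=(e(0),e(1))$ of such matrices. Define
$$E_t(v)=e^{b_t(-1)^v}A_t((-1)^v),\qquad F(e,e')(u)=\sum_{v}e(u\oplus v)e'(v),$$
$$G(e,e',u)(v)=e(u\oplus v)e'(v),\qquad H(e)=\frac{e(1)_{11}}{e(0)_{11}+e(1)_{11}}.$$
These are the SCT operations with real weights, and only $E$ depends on the channel. Unlike the decoder of [1], this one uses products instead of ReLU units, and its embedding depends on the position $t$ and the filtered output $b_t$.

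**Theorem 1 (Accuracy of the decoder).** If the trellis is $\varepsilon$-accurate, then for every $i$, $u^{i-1}$ and $y$, the decoder's log-likelihood ratio for $U_i$ is within $2\varepsilon$ of the true one. For every information set $\mathcal A$, its block error probability is at most $e^{2\varepsilon}\sum_{i\in\mathcal A}p_i$, where $p_i$ is the optimal error probability for $U_i$ given $(U^{i-1},Y^N)$.

*Proof.* The two halves of $v^N$ are $(u_{\rm odd}\oplus u_{\rm even})G_{N/2}$ and $u_{\rm even}G_{N/2}$. By induction on $N$, the embedding used to decide $u_i$ is
$$e(u_i)=\sum_{u_{i+1}^N}E_1(v_1)\cdots E_N(v_N).$$
By (1), its $(1,1)$ entry is within $e^{\pm\varepsilon}$ of $P(u^i|y)$ times a factor depending only on $y$. This proves the first claim.

Hence the rejected value of $u_i$ has posterior probability at most $e^{2\varepsilon}$ times that of the less likely value. A union bound over the first error proves the second claim. ∎

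### B. The Optimal Number of States

**Theorem 2 (Exponentially decaying memory).**

1. Fix $C>0$. As $L\to\infty$, uniformly over linear Gaussian channels with $|J_{st}|\le C\lambda^{t-s}$,
$$\ln r_N(W,\varepsilon)\le\big(\pi/\sqrt6+o(1)\big)\sqrt\ell.$$
2. In the standard regime,
$$\max_{W\in\mathcal W_\lambda}\ln r_N(W,\varepsilon)=\big(\pi/\sqrt6+o(1)\big)\sqrt\ell.$$
The maximizing channel may depend on $N$ and $\varepsilon$.

The constant comes from integer partitions. Across a cut, a product of past inputs at distances $S$ interacts with a product of future inputs at distances $T$ with strength roughly at most $\lambda^{\langle S\rangle+\langle T\rangle}$. This is negligible unless one of the two sums is at most $\ell/2$, which leaves about $q(\ell/2)$ dimensions.

The upper bound must show that projecting onto these dimensions $N$ times is stable. The lower bound must show that the dimensions are independent, and that signed weights cannot cancel the errors made at different cuts. Both proofs are in Section VI.

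### C. Computational Complexity

The vector $b$ takes $O(N\log N)$ operations to compute, by fast convolution for ISI or by a tridiagonal solve for MA-AGN. Decoding therefore takes $O(r^3N\log N)$ real operations. For $\varepsilon\ge N^{-O(1)}$, Theorem 2 bounds this by $Ne^{O(\sqrt{\log N})}$ throughout $\mathcal W_\lambda$. The trellis is built once from the channel model, with a number of real operations polynomial in $N/\varepsilon$.

## IV. The Benchmark Channels

### A. The MA-AGN Channel

**Theorem 3 (Moving-average noise).** For the MA-AGN channel with $0<|\alpha|<1$, in the standard regime,
$$r_N(W,\varepsilon)=(1+o(1))\,L/\ln L.$$

The leading term depends on neither $\alpha$ nor $\sigma$. The trellis is explicit, with Taylor coefficients as its states. For $\varepsilon\ge N^{-O(1)}$, it gives a decoder with the guarantee of Theorem 1 and $O(N\log^4N)$ operations. This supplies the reference decoder missing in [1].

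### B. The ISI Channel With Geometric Taps

Let $W_m$ have taps $h_j=\lambda^j$ for $0\le j\le m$, and zero taps afterwards.

**Theorem 4 (Dependence on the memory).** Fix $\delta\in(0,1)$. In the standard regime:

1. For all large $N$ and $1\le m\le(1-\delta)\sqrt\ell$, we have $r_N(W_m,\varepsilon)=2^m$.
2. Uniformly for $(1+\delta)\ell\le m\le\infty$, we have $r_N(W_m,\varepsilon)=(1+o(1))L/\ln L$.

Together with Theorem 2, this gives $\max_m r_N(W_m,\varepsilon)=e^{\Theta(\sqrt L)}$. Thus the family used in [1] is already extremal up to the constant in the exponent.

## V. Extension to Arbitrary Decoders

A *soft decoder of size $g$* is a Boolean circuit with $g$ gates. It reads $i$, $u^{i-1}$ and each $y_t$ in a fixed-point format of at most $g$ digits, and outputs a probability for $U_i$. It is *$\varepsilon$-consistent* if, for every $i$, its expected log-loss exceeds $\mathsf H(U_i|U^{i-1},Y^N)$ by at most $\varepsilon$. This is the population version of the criterion in [1, Theorem 4].

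An NSC decoder in fixed-point arithmetic is such a circuit, of size polynomial in $N$, the network size and the word length.

**Theorem 5 (Reduction from perfect matchings).** For every large $k$, there are a block length $N$ with $k\le N=O(k\log^3k)$ and a channel in $\mathcal W_\lambda$ with the following property. For $\varepsilon=N^{-8N^2}$, any $\varepsilon$-consistent soft decoder of size $g$ yields a circuit of size $(gk)^{O(1)}$ that counts the perfect matchings of every bipartite graph with at most $k$ edges.

Under the counting exponential-time hypothesis, no algorithm solves this counting problem in time $2^{o(k)}$ [18, Theorem 1.1]. We assume the corresponding statement for circuits, because a trained decoder may depend arbitrarily on its channel.

**Corollary 1.** Suppose that, for some $c>0$ and infinitely many $k$, this counting problem needs circuits of size $2^{ck}$. Then for infinitely many $N$, with $\varepsilon=N^{-8N^2}$, some channel in $\mathcal W_\lambda$ has no $\varepsilon$-consistent soft decoder of size below $\exp(\sqrt L/\ln^4L)$.

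Indeed, $L=\Theta(N^2\ln N)$ here, so $k=\Omega(\sqrt L/\ln^{7/2}L)$. Under the hypothesis, no architecture achieves size $N^{O(1)}\exp(O(L^{1/2-\delta}))$ for all $N$ and $\varepsilon$, for any fixed $\delta>0$.

## VI. Proofs

For a fixed input $x$, write $w_t=\exp(\sum_{s<t}J_{st}x_sx_t)$, so that $w(x)=\prod_tw_t$.

### A. Proof of Theorem 2: Upper Bound

**Lemma 1 (Error recursion).** Let $0<\gamma\le1$, $0\le\eta\le\gamma^2/4$ and $D_0=0$. Suppose that, whenever $\varrho_t=\eta+(1-\gamma)D_{t-1}<1$, we have $|a_t|\le\varrho_t$ and $0\le D_t\le\varrho_t/(1-\varrho_t)$. Then every $|a_t|\le1/2$, and $|\sum_{t\le N}\ln(1+a_t)|\le4N\eta/\gamma$.

*Proof.* If $D_{t-1}\le2\eta/\gamma$, then $\varrho_t\le(2\eta/\gamma)(1-\gamma/2)\le\gamma/2$. Hence $D_t\le2\eta/\gamma$, and $|\ln(1+a_t)|\le2|a_t|\le4\eta/\gamma$. ∎

**Step 1: Splitting the couplings.** Fix $\theta\in(\lambda,1)$. Choose $n=\Theta(L)$ with $NC\lambda^n/(1-\lambda)\le\varepsilon/2$. Deleting all couplings of range above $n$ changes $\ln w$ by at most $\varepsilon/2$.

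Put $\omega_j=8nj$, and choose $R=O(\log n)$ such that
$$\sum_{i,j\ge1:\ i+j-1>R}C\lambda^{i+j-1}\theta^{-i-j}\omega_j\le\frac1{24n}.\tag{4}$$
The couplings of range at most $R$ have an exact shift-register trellis with $2^R=L^{O(1)}$ states. The Kronecker product of two trellises computes the product of their functions. It therefore suffices to reach accuracy $\varepsilon/2$ when all couplings have range in $(R,n]$. Couplings with an index outside $[N]$ are set to zero.

**Step 2: An exact recursion.** For functions $f$ of $z\in\{\pm1\}^n$, define
$$(T_t(x)f)(z)=\exp\Big(x\sum_jJ_{t,t+j}z_j\Big)f(x,z_1,\dots,z_{n-1}).$$
Let
$$K_t(\xi,z)=\exp\Big(\sum_{i,j\in[n]}J_{t+1-i,t+j}\,\xi_iz_j\Big),\qquad f_t=K_t\big((x_t,x_{t-1},\dots),\cdot\big).$$
Then $f_0=f_N=1$ and $T_t(x_t)f_{t-1}=w_tf_t$.

**Step 3: A contracting norm.** For $f=\sum_T\hat f(T)z_T$, put
$$\|f\|=\sum_{k=0}^n\Big(\sum_{|T|=k}\hat f(T)^2\omega_T^2\Big)^{1/2}.$$
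Split each homogeneous part according to whether its monomials contain $z_j$. This shows that multiplication by $z_j$ has norm at most $\omega_j+1/\omega_j\le2\omega_j$. Multiplication by $\exp(\sum_j c_jz_j)$ therefore has norm at most $\exp(2\sum_j\omega_j|c_j|)$.

By (4), $\|f_t\|\le2$. By Jensen's inequality, $\hat f_t(\emptyset)\ge1$. Thus
$$\|f_t-\hat f_t(\emptyset)\|\le1.\tag{5}$$

Now apply the substitution $f\mapsto f(x,z_1,\dots,z_{n-1})$ to a homogeneous $f$ of positive degree. The part without $z_1$ is multiplied in norm by at most $1-1/n$, because $\omega_{j-1}/\omega_j\le1-1/n$. The part with $z_1$ is multiplied in norm by at most $1/\omega_1=1/(8n)$.

By the terms $i=1$ of (4), the exponential factor in $T_t$ and the scalar $w_t^{-1}$ together contribute at most $e^{1/(8n)}$. Hence, whenever $\hat d(\emptyset)=0$,
$$\|w_t^{-1}T_t(x_t)d\|\le e^{1/(8n)}\Big(1-\frac7{8n}\Big)\|d\|\le\Big(1-\frac1{2n}\Big)\|d\|.\tag{6}$$

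**Step 4: The state spaces.** Write $K_t=\sum_{S,T}\hat K_t(S,T)\xi_Sz_T$. The $\ell^1$ norm of the coefficients with weights $\theta^{-\langle S\rangle-\langle T\rangle}\omega_T$ is submultiplicative, since each variable has weight at least one. By (4),
$$\sum_{S,T}|\hat K_t(S,T)|\,\theta^{-\langle S\rangle-\langle T\rangle}\omega_T\le2.\tag{7}$$
Let $M$ be the least integer with $\eta:=2\theta^{2M}\le\varepsilon/(16n^2N)$. Let $\mathcal V_t$ be spanned by

- the monomials $z_T$ with $\langle T\rangle\le M$, and
- the homogeneous parts of $\sum_T\hat K_t(S,T)z_T$, for all $S$ with $\langle S\rangle\le M$.

This space does not depend on the input, and its dimension is at most $(n+2)\sum_{j\le M}q(j)$.

Let $P_t$ project onto $\mathcal V_t$, orthogonally in each degree for the weighted inner product. Both $P_t$ and $I-P_t$ have norm at most one. Modulo $\mathcal V_t$, only the terms of $f_t$ with $\langle S\rangle>M$ and $\langle T\rangle>M$ remain. So (7) gives
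$$\|(I-P_t)f_t\|\le\eta.\tag{8}$$

**Step 5: The trellis.** Start from the constant function $1$, apply $P_tT_t(x_t)$ for $t=1,\dots,N$, and output the constant coefficient. Choosing bases of the spaces $\mathcal V_t$ makes this a trellis.

We show inductively that its state at time $t$ has the form
$$\prod_{s\le t}w_s(1+a_s)\cdot(f_t+d_t),\qquad \hat d_t(\emptyset)=0,\quad d_0=0.$$
One step maps $f_{t-1}+d_{t-1}$ to $w_t(f_t+e)$, where
$$e=-(I-P_t)f_t+w_t^{-1}P_tT_t(x_t)d_{t-1}.$$
By (6) and (8), $\|e\|\le\eta+(1-\frac1{2n})\|d_{t-1}\|$. When $\|e\|<1$, put $a_t=\hat e(\emptyset)/\hat f_t(\emptyset)$ and $d_t=(e-a_tf_t)/(1+a_t)$. Then $|a_t|\le|\hat e(\emptyset)|\le\|e\|$, and (5) gives
$$\|e-a_tf_t\|\le\|e-\hat e(\emptyset)\|+|a_t|\le\|e\|.$$
Lemma 1 applies with $D_t=\|d_t\|$ and $\gamma=1/(2n)$. The output is $w(x)\prod_t(1+a_t)$, so the accuracy is at most $8nN\eta\le\varepsilon/2$.

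Finally, $M=(1+o(1))L/(2\ln(1/\theta))$. By the Hardy–Ramanujan estimate, the logarithm of the total number of states is at most $(\pi/\sqrt6+o(1))\sqrt{L/\ln(1/\theta)}$. Let $\theta\downarrow\lambda$. ∎

### B. Proof of Theorem 2: Lower Bound

For numbers $J_1,\dots,J_m$, with $J_j=0$ for $j>m$, define the $2^m\times2^m$ *cut matrix*
$$K(\xi,\zeta)=\exp\Big(\sum_{i,j\in[m]}J_{i+j-1}\xi_i\zeta_j\Big).$$
The first lemma converts accuracy $\varepsilon$ over the block into accuracy roughly $\varepsilon/N$ at one cut.

**Lemma 2 (Amplification).** Let $N\ge4m$ and $0<\varepsilon\le1$. Suppose that $w$ has no couplings of range above $m$, and that $J_{st}=J_{t-s}$ for $m<s<t\le N-m$. Let $K_0$ be a $D\times D$ submatrix of $K$ with entries at most $B$. If
$$s_{\min}(K_0)>240\,BD^2m\,\varepsilon/N,$$
then every $\varepsilon$-accurate trellis for $w$ has at least $D$ states.

*Proof.* Divide the start of the block into $p=\lfloor(N-m)/(3m)\rfloor\ge N/(7m)$ segments of length $3m$. Each segment holds $m$ symbols $+1$, followed by $\xi_m,\dots,\xi_1,\zeta_1,\dots,\zeta_m$. Here $v=(\xi,\zeta)$ ranges over the $V=D^2$ positions of $K_0$. All remaining symbols are $+1$.

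Variable symbols in different segments do not interact. Thus $w$ is a product over segments, and the factor of segment $k$ has the form $\phi_k(\xi)K_0(\xi,\zeta)\psi_k(\zeta)$ with $\phi_k,\psi_k>0$.

Draw $v_1,\dots,v_p$ independently from distributions $\mu_1,\dots,\mu_p$. Put $g(\mu)=\mathbb E[\tilde w/w]$, and let $g_k(v)$ be the same expectation with $v_k$ fixed to $v$. Cut the matrix product between $\xi$ and $\zeta$ in segment $k$, and average the two sides separately. For a trellis with $r$ states, this gives
$$\operatorname{rank}\big[g_k(\xi,\zeta)K_0(\xi,\zeta)\big]\le r\qquad\text{for every }\mu\text{ and }k.\tag{9}$$

Let $\bar\mu$ be uniform and $\gamma=12\varepsilon V^2/p$. Choose $\mu$ to maximize
$$g(\mu)-\gamma\sum_k\|\mu_k-\bar\mu\|_2^2.$$
The range of $g$ has length at most $e^\varepsilon-e^{-\varepsilon}\le3\varepsilon$. Comparison with the uniform choice shows that some $k$ has $\|\mu_k-\bar\mu\|_2\le1/(2V)$.

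This $\mu_k$ has full support, so the first-order condition is
$$g_k(v)=\kappa+2\gamma\big(\mu_k(v)-1/V\big)$$
for a constant $\kappa$. Averaging over $v$ gives $\kappa\ge e^{-1}$.

The matrix in (9) therefore differs from $\kappa K_0$ by at most $B\gamma/V\le84BD^2m\varepsilon/N$ in Frobenius norm. This is less than $s_{\min}(\kappa K_0)$, so the matrix has rank $D$. ∎

**Lemma 3 (Submatrix).** An $n\times n$ matrix $K$ with $s_D(K)>0$ has a $D\times D$ submatrix $K_0$ with $s_{\min}(K_0)\ge s_D(K)/(nD)$.

*Proof.* Let the columns of $Q$ be the top $D$ right singular vectors, and put $X=KQ$. Choose $D$ rows $I$ that maximize $|\det X_I|$. By Cramer's rule, $X=\Gamma X_I$ with $|\Gamma_{ij}|\le1$, so $\|\Gamma\|\le\sqrt{nD}$. Hence $s_D(K_{I,\cdot})\ge s_{\min}(X_I)\ge s_D(K)/\sqrt{nD}$. Repeat the row selection on $K_{I,\cdot}^\top$. ∎

**Lemma 4 (Extremal couplings).** For large $M$ and $m=2M$, there are numbers $|J_j|\le2m^{-3}\lambda^j$ whose cut matrix has a $D\times D$ submatrix $K_0$ with
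$$\ln D\sim\pi\sqrt{M/3},\qquad s_{\min}(K_0)\ge\lambda^{2M}e^{-O(\sqrt M\log M)}.$$

*Proof.* A set with sum $M$ has at most $\sqrt{2M}$ elements. Let $k$ be the most common size of such a set. Let $\mathcal S$ be the family of sets with sum $M$ and size $k$, and put $D_0=|\mathcal S|$. Then $q(M)/\sqrt{2M}\le D_0\le q(M)$.

Put $\tau_j=\tanh J_j$. The cut matrix is a scalar at least one times
$$\prod_{i,j\in[m]}(1+\tau_{i+j-1}\xi_i\zeta_j)=\sum_{S,T}P(S,T)\xi_S\zeta_T.$$
Let $P_0=[P(S,T)]_{S,T\in\mathcal S}$. Each entry is a polynomial in $\tau$ with no terms of degree below $k$. Its terms of degree $k$ correspond to the bijections from $S$ to $T$.

A term of degree $kD_0$ in $\det P_0$ therefore comes from a permutation $\Pi$ of $\mathcal S$ and a bijection $S\to\Pi(S)$ for each $S$. Give each factor $\tau_j$ the score $(j+1)^2$. Summed over the matched pairs $(i,j)$, the score of the term is
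$$\sum(i+j)^2\le2\sum i^2+2\sum j^2=4\sum_{S\in\mathcal S}\sum_{i\in S}i^2.$$
Equality requires $i=j$ in every pair, which forces $\Pi$ and all the bijections to be identities. Hence the monomial $\prod_{S\in\mathcal S}\prod_{i\in S}\tau_{2i-1}$ has coefficient exactly one in $\det P_0$.

Substitute $\tau_j=m^{-3}\lambda^jt_j$ with $t\in[-1,1]^m$. This monomial has degree $p=kD_0$, and its coefficient becomes at least $(m^{-3k}\lambda^{2M})^{D_0}$. The determinant has degree at most $\nu=D_0m^2$.

Apply Markov's inequality in each variable. A coefficient with exponents $p_j$ summing to $p$ is at most $\max_t|\det P_0|$ times
$$\prod_j\frac{\nu^{p_j}}{p_j!}\le\frac{(m\nu)^p}{p!}\le(em^3)^p.$$
Consequently, some $t$ satisfies
$$|\det P_0|^{1/D_0}\ge\lambda^{2M}(em^6)^{-k}.\tag{10}$$
Fix this $t$. Then $|J_j|\le2|\tau_j|$, as required.

As in (7), for large $m$,
$$\sum_{S,T}|P(S,T)|\lambda^{-\langle S\rangle-\langle T\rangle}\le(1+m^{-3}/\lambda)^{m^2}\le2.$$
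Thus $s_1(P_0)\le\bar s:=2\lambda^{2M}$. With $D=\lceil D_0/2\rceil$, we have $|\det P_0|/\bar s^{D_0}\le(s_D(P_0)/\bar s)^{D_0/2}$. By (10),
$$s_D(P_0)\ge\tfrac12\lambda^{2M}(em^6)^{-2k}.$$
The matrix $2^{-m/2}[\xi_S]_{\xi,S}$ is orthogonal, so $s_D(K)\ge2^ms_D(P_0)$. Lemma 3 completes the proof. ∎

It remains to realize these couplings by a channel. For large $m$, the number $\gamma=2\sigma^2m^{-3}$ is at most $(1-\lambda^2)/4$. The map
$$h_j\mapsto-\sigma^2J_j-\sum_{i=1}^{m-j}h_ih_{i+j},\qquad j\in[m],$$
then sends the box $|h_j|\le2\gamma\lambda^j$ into itself. By Brouwer's theorem it has a fixed point. With $h_0=1$, this gives a channel of memory at most $m$ in $\mathcal W_\lambda$. By (2), its couplings equal $J_{t-s}$ for $t\le N-m$.

Fix $\delta\in(0,1)$ and take $M=\lfloor(1-\delta)\ell/2\rfloor$. In the standard regime, eventually $N\ge4m$. Moreover, $B=O(1)$, $D^2m=e^{o(L)}$ and $s_{\min}(K_0)\ge e^{-(1-\delta+o(1))L}$. Since $\varepsilon/N=e^{-L}$, Lemma 2 gives
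$$\ln r_N(W,\varepsilon)\ge\big(\pi/\sqrt6+o(1)\big)\sqrt{(1-\delta)\ell}.$$
Let $\delta\downarrow0$. ∎

### C. Proof of Theorem 3

We prove a statement that also covers long geometric ISI.

**Lemma 5 (One pole).** Fix $c>0$ and $0<|\beta|<1$. Let $J_{st}=-c\,p_sp'_t\beta^{t-s}$, where $1-\beta^{2s}\le p_s\le1$ and $1-\beta^{2(N+1-t)}\le p'_t\le1$. Suppose that the couplings of $W$ differ from these by at most $\varepsilon/2$ in total absolute value. Then $r_N(W,\varepsilon)=(1+o(1))L/\ln L$ in the standard regime.

By (3), Theorem 3 is the case $\beta=-\alpha$.

*Proof of the upper bound.* It suffices to reach accuracy $\varepsilon/2$ for $J$. On power series in $\zeta$, define
$$(T_t(x)f)(\zeta)=e^{-cp_tx\zeta}f\big(\beta(p'_tx+\zeta)\big).$$
Let $f_t(\zeta)=e^{\chi_t\zeta}$, where $\chi_t=-c\sum_{s\le t}p_s\beta^{t-s}x_s=O(1)$. Then $T_t(x_t)f_{t-1}=w_tf_t$.

Let $P$ keep the terms of degree below $r$. The trellis starts from $1$, applies the maps $PT_t(x_t)$, and evaluates at zero. It has $r$ states.

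We use the submultiplicative norms $\|\sum_k g_k\zeta^k\|_\rho=\sum_k|g_k|\rho^k$. Take $\rho=1/(1-|\beta|)$, so that $\kappa=|\beta|(1+\rho)/\rho<1$. Define $\rho_1>\rho$ by $|\beta|(1+\rho_1)=\rho$. For $\varphi(\zeta)=\beta(p'_tx_t+\zeta)$ and $d(0)=0$,
$$\|d\circ\varphi\|_\rho\le\kappa\|d\|_\rho,\qquad\|d\circ\varphi\|_{\rho_1}\le\|d\|_\rho.$$

One step maps $f_{t-1}(1+d_{t-1})$, with $d_{t-1}(0)=0$, to $w_tf_t(1+e)$, where
$$e=d_{t-1}\circ\varphi-f_t^{-1}(I-P)\big(f_t+f_t\cdot(d_{t-1}\circ\varphi)\big).$$
Both norms of $f_t^{\pm1}$ are bounded, and $\|(I-P)g\|_\rho\le(\rho/\rho_1)^r\|g\|_{\rho_1}$. Estimating the Taylor tail of $f_t$ directly, we obtain
$$\|e\|_\rho\le\frac{e^{O(r)}}{r!}+\big(\kappa+O((\rho/\rho_1)^r)\big)\|d_{t-1}\|_\rho.$$
Write $1+e=(1+a_t)(1+d_t)$ with $a_t=e(0)$. For large $r$, Lemma 1 applies with $\gamma=(1-\kappa)/2$. The output is $w(x)\prod_t(1+a_t)$, so the accuracy is $Ne^{O(r)}/r!$. This is at most $\varepsilon/2$ for some $r=(1+o(1))L/\ln L$.

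*Proof of the lower bound.* Delete the couplings of range above $m$. Replace the remaining ones with $m<s<t\le N-m$ by $-c\beta^{t-s}$. The total change is $O(N|\beta|^m)$, which is at most $\varepsilon/2$ for a suitable $m=\Theta(L)$. An $\varepsilon$-accurate trellis for $W$ is thus $2\varepsilon$-accurate for couplings to which Lemma 2 applies.

Fix $\delta\in(0,1)$, and put $D=\lfloor(1-\delta)L/\ln L\rfloor$ and $\nu=\lceil\log_2D\rceil$. Fix an integer $g$ with $|\beta|^g\le1/3$. For large $L$ we have $2\nu g\le m$. Let only the coordinates $g,2g,\dots,\nu g$ of $\xi$ and $\zeta$ vary, and set the others to $+1$.

Choose $D$ distinct patterns for $\xi$, and let $z_1,\dots,z_D\in[-1,1]$ be their values of $\sum_{i\le\nu}\beta^{gi}\xi_{gi}$. For $\zeta$, use the same patterns if $\beta<0$ and their negatives if $\beta>0$. Up to row and column factors bounded above and below by positive constants, the resulting submatrix $K_0$ is
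$$X=[e^{c'z_kz_l}]_{k,l},\qquad c'=c/|\beta|.$$

Two patterns that first differ at their $i$-th free coordinate have values at distance at least $|\beta|^{gi}$. At most $2^{\nu-i}$ patterns first differ there from a given one. Therefore
$$\prod_{l\ne k}|z_k-z_l|\ge|\beta|^{g\sum_ii2^{\nu-i}}\ge|\beta|^{4gD}.$$
The inverse of the Vandermonde matrix $V=[z_k^j]_{k\in[D],\,0\le j<D}$ consists of the coefficients of the Lagrange polynomials. Its entries are at most $2^D|\beta|^{-4gD}$ in absolute value, so $s_{\min}(V)\ge e^{-O(D)}$.

Expanding the exponential gives $X\succeq(\min_{j<D}c'^j/j!)\,VV^\top$. Hence
$$s_{\min}(K_0)\ge e^{-O(D)}/D!\ge e^{-(1-\delta+o(1))L}.$$
Lemma 2 gives $r_N(W,\varepsilon)\ge D$. Let $\delta\downarrow0$. ∎

### D. Proof of Theorem 4

For part 1, the shift register gives $r_N\le2^m$. By (2), the couplings with $t\le N-m$ depend only on the range. They satisfy $J_m=-\lambda^m/\sigma^2$ and $\sum_jj|J_j|=O(1)$.

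Let $T$ be the transfer matrix whose entry from $(x_1,\dots,x_m)$ to $(x_2,\dots,x_{m+1})$ is $\exp(x_{m+1}\sum_jJ_jx_{m+1-j})$. After permuting rows and columns, it is a direct sum of blocks
$$\begin{pmatrix}e^{J_m}&e^{-J_m}\\e^{-J_m}&e^{J_m}\end{pmatrix}\begin{pmatrix}e^{a}&0\\0&e^{-a}\end{pmatrix},\qquad a=O(1).$$
Thus $s_{\min}(T)=\Omega(|\sinh J_m|)=\Omega(\lambda^m)$.

Up to the order of its rows, $T^m$ is the cut matrix $K$ with each column multiplied by a factor at most $e^{O(m)}$. Therefore
$$s_{\min}(K)\ge\lambda^{m^2}e^{-O(m)}\ge e^{-((1-\delta)^2+o(1))L}.$$
Lemma 2 with $K_0=K$ gives $r_N\ge2^m$.

For part 2, the couplings of $W_\infty$ are
$$J_{st}=-\frac{\lambda^{t-s}(1-\lambda^{2(N+1-t)})}{\sigma^2(1-\lambda^2)}.$$
Those of $W_m$ differ from them by $O(N\lambda^m)$ in total. For $m\ge(1+\delta)\ell$ and large $L$, this is at most $\varepsilon/2$, so Lemma 5 applies. ∎

### E. Proof of Theorem 5

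We may assume that the input graph has equal sides and no isolated vertices, since otherwise it has no perfect matching.

**Lemma 6 (A universal set of delays).** There are a power of two $N$ with $k\le N=O(k\log^3k)$ and a set $\Delta\subseteq[N-1]$ with the following property. From any such graph with at most $k$ edges, one can compute in polynomial time a set $V\subseteq[N]$ of even size such that the graph on $V$ with edges $|s-t|\in\Delta$ has the same number of perfect matchings.

*Proof.* Two operations preserve the number of perfect matchings. The first replaces a vertex of degree $j$ by a path that alternates between $j$ *ports* and $j-1$ *links*, with one original edge attached to each port. The second replaces an edge by a path of odd length. Both preserve the parity of the number of vertices.

Let $d=\lceil\log_2k\rceil$. We build a host graph on pairs $(\tau,z)$, where $\tau$ is a type and $0\le z<2^d$.

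- There are layer types $0,\dots,2d-1$.
- Suppose that stage $i$ of the Beneš decomposition changes the binary digit of value $2^j$. For each $e\in\{0,\pm2^j\}$, add two new types $\tau,\tau'$ and the edges $(i-1,z)\sim(\tau,z)\sim(\tau',z)\sim(i,z+e)$ whose endpoints exist.
- For each of the two outer layers, add a link type. Its vertex $z$ is adjacent to the vertices $z$ and $z+1$ of that layer.

Place the left ports in the first layer and the right ports in the last, keeping the ports of each original vertex consecutive. Select these ports and the links between ports of the same vertex. Beneš's theorem routes the original edges along disjoint paths of odd length $3(2d-1)$. Select the vertices of these paths too.

Layer vertices are never adjacent to one another, and every other selected vertex has only its two intended neighbors. The induced graph is therefore obtained from the input by the two operations above.

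To embed the host in the integers, number the types $1,\dots,n$, where $n=O(d)$, and put $c_\tau=2n\tau^2+\tau$. For $\tau\ne\tau'$, the difference $c_\tau-c_{\tau'}$ is nonzero and determines $(\tau,\tau')$. Place $(\tau,z)$ at position $(2c_n+1)z+c_\tau$.

Every host edge belongs to a rule $(\tau,z)\sim(\tau',z+e)$ with $\tau\ne\tau'$, valid for all $z$. The signed difference of the two positions determines $\tau$, $\tau'$ and $e$. Taking $\Delta$ to be the set of absolute differences given by the rules therefore reproduces exactly the host edges. All positions are $O(2^dd^3)$. ∎

**The channel.** Put $\eta=N^{-2N}$, $h_0=1$, and $h_j=-\sigma^2\eta\,\mathbf 1\{j\in\Delta\}$ for $j\ge1$. For large $k$, this channel lies in $\mathcal W_\lambda$. By (2),
$$J_{st}=\eta\,\mathbf 1\{t-s\in\Delta\}+O(N\eta^2).$$
Define the multilinear polynomial
$$\Phi(a)=2^{-N}\sum_xw(x)\prod_t(x_t+a_t).$$
Let $|V|=2v$, and let $a^*$ be the indicator of $[N]\setminus V$. Then $\Phi(a^*)$ is the mean of $w(x)\prod_{t\in V}x_t$, where $x$ is uniform on $V$ and equals $+1$ elsewhere.

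Expand the exponential defining $w$. Orders below $v$ contribute zero. Order $v$ contributes the sum of $\prod J_{st}$ over the pairings of $V$, of which there are at most $N^{N/2}$. The remaining orders contribute at most $2(N^2\eta)^{v+1}=o(\eta^v)$. Consequently,
$$\Phi(a^*)=\eta^v\big(\#\text{perfect matchings}+o(1)\big),\qquad\eta^v\ge N^{-N^2}.\tag{11}$$

**Evaluating $\Phi$ with the decoder.** Suppose that $y$ satisfies $\tanh b_t=a_t$ for all $t$. Since $(-1)^{U_1}=\prod_tX_t$, equation (1) and the chain rule give
$$\Phi(a)=\big(2P(U_1=0|y)-1\big)\,\frac{2^{-N}w(\mathbf 1)\prod_t(1+a_t)}{\prod_iP(U_i=0\mid U^{i-1}=0,y)}.\tag{12}$$

Draw $a^0$ uniformly from $[-1/4,1/4]^N$ and put $a(\rho)=(1-\rho)a^0+\rho a^*$. For $\rho=j/(2N)$ with $0\le j\le N$, query the $N$ probabilities in (12) at
$$y=\sigma^2\Psi^{-\top}\operatorname{artanh}a(\rho).$$
Here $|a_t(\rho)|\le5/8$, $\det\Psi=1$ and $\|\Psi-I\|=o(1)$. Each query point therefore has density at most $e^{O(N)}$ and norm $O(\sqrt N)$.

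At such a point, the channel's joint density of $(U^N=0,Y=y)$ is at least $e^{-O(N)}$, and hence so is that of $(U^{i-1}=0,Y=y)$. The excess log-loss is the expected relative entropy between the true and reported posteriors. Under the query distribution, this expectation is thus at most $e^{O(N)}\varepsilon$. By Pinsker's and Markov's inequalities, with probability $1-o(1)$ all $N(N+1)$ answers are within $\varepsilon^{1/4}=N^{-2N^2}$ of the truth.

The denominator of (12) is $P(X=\mathbf 1|y)\ge e^{-O(N)}$. We therefore obtain each $\Phi(a(\rho))$ within $e^{O(N)}N^{-2N^2}$. This is a polynomial of degree at most $N$ in $\rho$. Lagrange extrapolation to $\rho=1$ multiplies the error by at most
$$\sum_{j=0}^N\frac{(2N)^N}{j!\,(N-j)!}=\frac{(4N)^N}{N!}=e^{O(N)}.$$
The final error is $o(N^{-N^2})$. By (11), dividing by $\eta^v$ and rounding gives the count.

**Finite precision.** The query points have bounded support and density at most $e^{O(N)}$. Sampling and computing with $(gN)^{O(1)}$ digits therefore produces exactly the digits read by the decoder, except with probability $o(1)$, and adds negligible error elsewhere.

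We have obtained a randomized circuit of size $(gk)^{O(1)}$. Taking the majority of polynomially many runs reduces its error probability below the reciprocal of the number of input graphs. Some fixed choice of the random bits then works for all of them. ∎

## VII. Conclusions and Future Work

On Gaussian channels with exponentially decaying memory, near-exact SC decoding is possible at a cost independent of the memory length. In the standard regime, the optimal trellis has $\exp((\pi/\sqrt6+o(1))\sqrt\ell)$ states for the worst ISI channel and $(1+o(1))L/\ln L$ states for the MA-AGN channel.

The results are asymptotic, and the lower-order terms can be large when $\lambda$ or $|\alpha|$ is close to one. Our decoders are built from the channel model, and we do not show that training finds them. The trellis lower bounds require accuracy on every input, which is more than a small rate loss requires. For general nonlinear decoders, the lower bound is conditional and uses very small $\varepsilon$. Whether such decoders can be substantially cheaper than trellises at constant $\varepsilon$ remains open.
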